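# Potential controllability: a cycle contraction approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system of linear differential equations defines a weighted bipartite graph, the weights being the degrees of the entries of its polynomial matrix. A graph whose generic system is uncontrollable may still be the graph of a controllable system with independent equations. We ask which graphs are, and reduce this to asking which degree patterns belong to unimodular matrices. We answer the question for nondegenerate matrices, those in which no minor vanishes identically unless the zero pattern forces it. For complex coefficients, and for real coefficients when no weight is zero, the possible degrees of the determinant are exactly the outcomes of a cycle contraction game on the graph. One consequence is that a square array of positive integers, the largest at most three times the smallest, is the array of degrees of a real unimodular matrix if and only if its maximum weight assignment is not unique. The factor three is optimal. Deciding whether a nondegenerate complex unimodular matrix exists is NP-complete for weights in binary. Without nondegeneracy, the real problem is complete for the existential theory of the reals for weights zero and one.

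## 1 Introduction and related work

Lin [10] called a pattern of pairs $(A,B)$ structurally controllable if some pair with that pattern is controllable. Almost every pair with the pattern is then controllable, so 'some' and 'almost every' are interchangeable for state space systems. Belur and Sivasubramanian [2] treated systems $M(\frac{d}{dt})w=0$ of any order. Their pattern is a bipartite graph weighted by the degrees of the entries of $M$, and they found the graphs for which almost every system is controllable.

For these patterns the two notions differ. A generic $2\times2$ matrix with entries of degree one has two zeros, that is, two uncontrollable modes, whereas
$$\det\begin{bmatrix}s&s+1\\ s-1&s\end{bmatrix}=1 .$$
We call a graph *potentially controllable* if some matrix of full row rank with this graph describes a controllable system. This paper asks which graphs have this property and, more generally, how many uncontrollable modes can be removed by tuning the coefficients while every entry keeps its degree.

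The question reduces to square matrices. For the degree of the determinant to drop, there must be two perfect matchings of maximum weight. If the entries are nonzero power series, this condition already yields a singular matrix with the prescribed orders; see Develin, Santos and Sturmfels [3]. A polynomial has only finitely many coefficients with which to cancel terms, and the condition is far from sufficient. Our main result (Theorem 3) gives the exact amount of cancellation available to nondegenerate matrices, over $\mathbb C$ and, for positive weights, over $\mathbb R$.

Existence and genericity questions for polynomial matrices have been studied with a prescribed overall degree [1] or prescribed row degrees [4]. We know of no earlier answer to our question, in which each entry has a prescribed degree. Our proofs borrow from several sources. Lowering matching potentials until they certify the degree of a given determinant is the idea of Murota's combinatorial relaxation [12]. Contraction of tight directed cycles comes from Edmonds [6], and dual variables that grow against a budget appear in Goemans and Williamson [7]. Our use of the implicit function theorem is modelled on the nilpotent-Jacobian method for sign patterns [5].

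Section 2 fixes notation and Section 3 introduces the game. Section 4 contains the main result and its application to controllability. Section 5 solves the game for two classes of graphs. Section 6 deals with complexity, and Section 7 records what is left open.

## 2 Preliminaries

### 2.1 Polynomial matrices and behaviors

Throughout, $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $\deg 0=-\infty$. A square matrix over $\mathbb F[s]$ is *unimodular* if its determinant is a nonzero constant. For $M$ of full row rank, let $z(M)$ be the degree of the gcd of its maximal minors. This is the number of uncontrollable modes of $M(\frac d{dt})w=0$, and the behavior is controllable exactly when $z(M)=0$; see [13].

We write $M[S]$ for the principal submatrix on $S$, and $M(I|J)$ for the submatrix left after deleting the rows $I$ and the columns $J$. The empty determinant is $1$.

### 2.2 Realizations of a bipartite graph

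Let $G=(R,C;E)$ be a bipartite graph with integer weights $d_{ij}\ge0$ on its edges. A *realization* of $G$ is a matrix $M$ over $\mathbb F[s]$ with $\deg M_{ij}=d_{ij}$ for $(i,j)\in E$ and $M_{ij}=0$ otherwise.

A matrix supported on $E$ is *nondegenerate* if every square submatrix whose subgraph has a perfect matching has nonzero determinant. Thus every submatrix has the rank that the graph predicts. Nondegenerate constant matrices are open and dense among those supported on $E$. If $M(0)$ is nondegenerate, so is $M$.

Following [2], an edge is *redundant* if it lies in no $R$-saturating matching, and $G_{nr}$ is $G$ without its redundant edges.

### 2.3 Heaviest matchings

Call $G$ *square* if it has a perfect matching, and let $\delta(G)$ be the largest weight of one. We number the rows and columns $1,\dots,n$ so that the diagonal is a heaviest perfect matching. By Egerváry's theorem [11], there are integers $p_i,q_j$ with
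$$p_i+q_j\ge d_{ij}\ \text{ for }(i,j)\in E,\qquad p_i+q_i=d_{ii}. \tag{1}$$
We abbreviate $\sum_{i\in I}p_i$ to $p(I)$, and likewise for $q$.

## 3 The contraction game

Let $G$ be square. A *position* consists of a partition of $\{1,\dots,n\}$ into *clusters*, an integer *budget* $b(S)\ge0$ for each cluster $S$, and integer potentials $p_i,q_j$. An edge $(i,j)$ with $i$ and $j$ in different clusters is an *arc* from the cluster of $i$ to that of $j$. Every arc must have nonnegative *slack*
$$\sigma_{ij}=p_i+q_j-d_{ij}.$$
A *cycle* is a directed cycle of arcs through distinct clusters. Its slack is the sum of the slacks of its arcs, and it is *tight* if this is zero.

**Definition 1.** The initial position has singleton clusters, budgets $b(\{i\})=d_{ii}$, and potentials as in (1). There are two moves.

* *Merging.* Take a tight cycle whose clusters have positive total budget. Replace them by their union, which receives that total. The potentials do not change.
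* *Lowering.* For each cluster choose integers $\pi_S$ and $0\le y_S\le b(S)$, with $y_S=0$ if $S$ is a singleton. For $i\in S$, replace $b(S),\,p_i,\,q_i$ by $b(S)-y_S,\ p_i-y_S+\pi_S,\ q_i-\pi_S$. All slacks must stay nonnegative.

The least total budget of a reachable position is denoted by $\beta(G)$.

The budget of $S$ stands for the degree of $\det M[S]$. A singleton cannot be lowered because the degree of an entry is prescribed. Lowering a larger cluster makes further cycles tight, and merging along them brings in fresh budget. Theorem 3 will show that $\beta(G)$ does not depend on the choices made in Section 2.3.

We need three observations.

**(a)** Lowering changes the slack of an arc from $S$ to $T$ into $\sigma_{ij}-y_S+\pi_S-\pi_T$. So suitable $\pi$ exist if and only if, on every cycle, the sum of the $y_S$ is at most the slack. Indeed, one can then take $\pi_T$ to be the least length of a path ending in $T$, for the arc lengths $\sigma_{ij}-y_S$. Smaller amounts $y_S$ are therefore also allowed, and the reachable total budgets are all the integers from $\beta(G)$ to $\delta(G)$.

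**(b)** Call a position *terminal* if every cluster of positive budget is a singleton lying on no tight cycle. In any other position one can merge or, by (a), lower one budget by one. So every play can be continued to a terminal position.

**(c)** For $i\in S$ put $c_i=b(S)-p_i-q_i$. This number starts at zero and is unchanged by lowering. When $S$ is merged, it grows by the budgets of the other clusters on the cycle. If $\{v\}$ is another cluster and $(i,v),(v,i)\in E$, the cycle formed by these two arcs has slack
$$b(S)-c_i+d_{vv}-d_{iv}-d_{vi}. \tag{2}$$

The link with matrices is the following. A polynomial matrix $N$ indexed by $S$ is *$(b,p,q)$-bounded* if
$$\deg\det N(I|J)\le b-p(I)-q(J)\qquad\text{for all }I,J\subseteq S\text{ with }|I|=|J|.$$

**Lemma 2.** *Fix a position and a union $T$ of clusters, of total budget $B$. Let $N$ be indexed by $T$ and supported on $E$, with $\deg N_{ij}\le d_{ij}$. Suppose that $N[S]$ is $(b(S),p,q)$-bounded for each cluster $S\subseteq T$.*

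1. *$N$ is $(B,p,q)$-bounded.*
2. *After a lowering, $N[S]$ is bounded for the new data provided that $\deg\det N[S]\le b(S)-y_S$.*

**Proof.** **(1):** Group the terms of $\det N(I|J)$ by the set $X$ of arcs that they use. This gives
$$\det N(I|J)=\sum_X\pm\prod_{e\in X}N_e\prod_{S}\det N[S](I_S|J_S), \tag{3}$$
where $I_S$ consists of the rows of $S$ that lie in $I$ or are used by $X$, and $J_S$ is defined likewise. Only sets $X$ with $|I_S|=|J_S|$ for all $S$ occur. The summand of $X$ has degree at most
$$B-p(I)-q(J)-\sum_{e\in X}\sigma_e .$$

**(2):** The bound changes by $y_S(|I|-1)$, which is nonnegative unless $I$ is empty. $\square$

## 4 Unimodularity and potential controllability

**Theorem 3.** *Let $G$ be square.*

1. *Every nondegenerate realization $M$ satisfies $\beta(G)\le\deg\det M\le\delta(G)$.*
2. *Suppose that $\mathbb F=\mathbb C$, or that $\mathbb F=\mathbb R$ and no weight is zero. For each integer $k$ with $\beta(G)\le k\le\delta(G)$, there are nondegenerate realizations with $\deg\det M=k$. Their values $M(0)$ include a nonempty open set of constant matrices supported on $E$.*

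*Under the hypothesis of Statement 2, a nondegenerate unimodular realization therefore exists if and only if $\beta(G)=0$.*

### 4.1 Necessity

**Proof of Statement 1.** The upper bound is clear. Let $k=\deg\det M$. We construct a play in which every block $M[S]$ stays bounded. This holds initially by (1).

Suppose that the total budget $B$ exceeds $k$. If a merge is possible we make it, and Lemma 2 keeps the blocks bounded. Otherwise every tight cycle lies in the union $Z$ of the clusters of budget zero.

In that case apply (3) with $I=J=\emptyset$. Each $X$ enters a cluster as often as it leaves it, so $X$ is a union of cycles. Its summand has degree less than $B$ unless all these cycles are tight, and then $X$ lies in $Z$. Hence
$$\det M=\det M[Z]\prod_{b(S)>0}\det M[S]+(\text{terms of degree}<B).$$
By nondegeneracy $\det M[Z]\ne0$. Since $k<B$, some cluster with $b(S)>0$ has $\deg\det M[S]<b(S)$. It is not a singleton, because $\deg M_{ii}=d_{ii}$, and it lies on no tight cycle. By (a) we may lower its budget by one, and by Lemma 2 the blocks stay bounded.

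Each step reduces the number of clusters or the total budget. So the play reaches total budget $k$, and $\beta(G)\le k$. $\square$

### 4.2 Sufficiency

We build a matrix by following a play. Each merge rests on a polynomial identity.

**Lemma 4.** *Let $b_1,\dots,b_\ell$ and $m_1,\dots,m_\ell$ be nonnegative integers with sums $B\ge1$ and $m\le B$. If $\mathbb F=\mathbb R$, assume that*
$$\text{at most } m+2 \text{ of the } b_t \text{ are odd.} \tag{4}$$
*Then there are $f_t,h_t\in\mathbb F[x]$ of degrees $b_t,m_t$, with the $f_t$ pairwise coprime and $f_t(0)=1$, such that*
$$\prod_tf_t-x^{B-m}\prod_th_t=1 .$$

**Proof.** Put $\mu=\min(m,B-1)$ and
$$F=-\Lambda x^{B-\mu}\prod_{r=1}^{\mu}(r-x).$$
Since $F$ splits into linear factors, we can write $F=x^{B-m}\prod h_t$ with the required degrees. For large $\Lambda>0$, the polynomial $1+F$ is squarefree and has a real root near each of $0,1,\dots,\mu$. It has degree $B$ and constant term $1$. Over $\mathbb C$, distribute its linear factors among the $f_t$.

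Over $\mathbb R$, the number of real roots is at least $\min(m+1,B)$, and the number of odd $b_t$ is at most $\min(m+2,B)$. Both numbers have the parity of $B$, so the first is at least the second. Give a linear factor to each $f_t$ of odd degree. What remains is a product of real quadratics, which we distribute. $\square$

Let $\mathcal P_b$ be the affine space of polynomials with constant term $1$ and degree at most $b$. A *chart* for a cluster $S$ is an analytic family of matrices $N(A,g)$, indexed by $S$ and supported on $E$, with $\deg N_{ij}\le d_{ij}$. Here $A$ ranges over the constant matrices supported on $E\cap(S\times S)$ near a nonsingular matrix $A^*$, and $g$ ranges over a neighborhood of $1$ in $\mathcal P_{b(S)}$. We require:

* **(C1)** $N=A$ at $s=0$, and $\det N=g\det A$;
* **(C2)** $N$ is $(b(S),p,q)$-bounded;
* **(C3)** $\deg\det N(i|j)=b(S)-p_i-q_j$ for all $i,j\in S$;
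* **(C4)** if $|S|>1$, then $\deg N_{ij}=d_{ij}$ for every edge within $S$.

**Lemma 5.** *Consider a play. If $\mathbb F=\mathbb R$, assume that each merge satisfies (4), where the $b_t$ are the budgets on the cycle and $m$ is the total weight of its arcs. Then every cluster in the play has a chart.*

**Proof.** For a singleton take $N=Ag$. After a lowering, restrict $g$ to the smaller space. Then (C2) follows from Lemma 2, and the right side of (C3) is unchanged.

Now let $S_1,\dots,S_\ell$, with budgets $b_t$ and charts $N_t$ around $A_t^*$, be merged into $S$. Write the arcs of the cycle as $e_t=(i_t,j_{t+1})$, where $i_t,j_t\in S_t$ and indices are taken modulo $\ell$. Let $m_t$ be the weight of $e_t$, and put $m=\sum m_t$ and $B=\sum b_t\ge1$. The numbers $a_t=b_t-p_{i_t}-q_{j_t}$ are nonnegative by (C3). Tightness of the cycle says that
$$\sum_t a_t=B-m .$$
So Lemma 4 supplies polynomials $f_t,h_t$.

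**Step 1: a unimodular matrix that uses no other arcs.** Let $\epsilon$ be small and let $\gamma_t\in\mathcal P_{b_t}$ be near $f_t$. Define $N_{\epsilon,\gamma}$ as follows.

* Its diagonal blocks are $N_t(A_t^*,\gamma_t(\epsilon s))$.
* Its entry at $e_1$ is $\lambda\epsilon^{B-m}h_1(\epsilon s)$, with a constant $\lambda$ chosen below.
* Its entry at $e_t$ is $h_t(\epsilon s)$ for $t>1$, and all other arcs carry zero.

Let $\Delta_t(s)$ be the minor of the $t$-th block with row $i_t$ and column $j_t$ deleted, and put $\alpha=\prod\det A_t^*$. In (3), $X$ is either empty or the whole cycle. Substituting $s=x/\epsilon$ gives
$$D_{\epsilon,\gamma}(x):=\det N_{\epsilon,\gamma}(x/\epsilon)=\alpha\prod_t\gamma_t(x)\pm\lambda\prod_th_t(x)\prod_t\epsilon^{a_t}\Delta_t(x/\epsilon).$$

Since $\deg\Delta_t=a_t$, the polynomial $\epsilon^{a_t}\Delta_t(x/\epsilon)$ extends analytically to $\epsilon=0$. There it equals $\kappa_tx^{a_t}$, where $\kappa_t\ne0$ is the leading coefficient of the corresponding minor of $N_t(A_t^*,1)$. In particular, $\kappa_t$ does not depend on $\gamma$. Choose $\lambda$ so that $\pm\lambda\prod\kappa_t=-\alpha$. Then
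$$D_{0,\gamma}=\alpha\Big(1+\prod_t\gamma_t-\prod_tf_t\Big).$$

The analytic map $\Phi(\epsilon,\gamma)=D_{\epsilon,\gamma}/D_{\epsilon,\gamma}(0)\in\mathcal P_B$ thus has $\Phi(0,f)=1$. Its derivative in $\gamma$ at this point is
$$(u_t)\longmapsto\sum_tu_t\prod_{r\ne t}f_r,\qquad \deg u_t\le b_t,\quad u_t(0)=0 .$$
If the sum vanishes, then $f_t$ divides $u_t$ by coprimality. So $u_t$ is a constant multiple of $f_t$, and $u_t(0)=0$ forces $u_t=0$. Both spaces have dimension $B$, so the derivative is invertible.

By the implicit function theorem, for small $\epsilon\neq0$ there is $\gamma$ near $f$ with $\Phi(\epsilon,\gamma)=1$, with $\deg\gamma_t=b_t$, and with the derivative in $\gamma$ still invertible. Fix such a pair. The matrix $N^*=N_{\epsilon,\gamma}$ is unimodular, and it is $(B,p,q)$-bounded by Lemma 2.

**Step 2: $N^*$ satisfies (C3).** Let $C_{ij}$ be its signed cofactors. Suppose first that $i$ and $j$ lie in different $S_t$. Then just one $X$ contributes to (3), namely the path along the cycle from the cluster of $j$ to that of $i$. Its summand is the product of the entries on the path, one cofactor from each block on the path, and the determinants of the other blocks. Every factor attains its degree bound, and the path has slack zero. Hence $\deg C_{ij}=B-p_i-q_j$.

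If $i$ and $j$ lie in the same $S_t$, choose $v$ in another one. Jacobi's identity reads
$$C_{ij}C_{vv}-C_{iv}C_{vj}=\pm\det N^*\cdot\det N^*(\{i,v\}|\{j,v\}).$$
The right side has degree at most $B-p_i-q_j-p_v-q_v$. The degree of $C_{iv}C_{vj}$ exceeds this bound by $B\ge1$. So $C_{ij}C_{vv}$ has the same degree as $C_{iv}C_{vj}$, which forces $C_{ij}$ to attain its bound.

**Step 3: the remaining parameters.** Consider all matrices $N$ near $N^*$ with diagonal blocks $N_t(A_t,g_t)$ and arbitrary entries $H_{ij}$ of degree at most $d_{ij}$ on the arcs between the $S_t$. They satisfy (C2) by Lemma 2, and then (C3) by continuity. The entries of their diagonal blocks have the prescribed degrees. This follows from (C4) for $|S_t|>1$, and from $\deg g_t=b_t$ for singletons.

By Step 1, the map $\det N/\det N(0)\in\mathcal P_B$ has invertible derivative in $(g_t)$ at $N^*$. So the equation $\det N=g\det N(0)$ determines $(g_t)$ analytically in terms of $(A_t)$, $H$ and $g$, for $g$ near $1$.

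Move $H$ slightly so that each $H_{ij}$ has degree exactly $d_{ij}$, and fix its coefficients of positive degree. The parameters that remain are $A=N(0)$ and $g$. Near the new point, the family is a chart for $S$. $\square$

**Proof of Statement 2 of Theorem 3.** By (a), some play ends with total budget $k$. If no weight is zero, a cycle through $\ell$ clusters has weight $m\ge\ell$, so (4) holds. In both cases of the theorem, the final clusters therefore have charts.

In each chart choose $g_S$ of degree exactly $b(S)$. The resulting block diagonal matrix has determinant of degree $k$. Now put small polynomials of the prescribed degrees on the arcs. The degree of the determinant stays at most $k$ by Lemma 2, and at least $k$ by continuity.

We obtain a realization of $G$. As the matrices $A_S$ and the constant terms on the arcs vary, $M(0)$ fills an open set, whose nondegenerate members form a nonempty open subset. $\square$

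The same proof gives a real realization for any play whose merges satisfy (4), whatever the weights. A merge of two clusters always satisfies (4).

### 4.3 Controllability

By [2, Theorem 5], a generic realization is controllable exactly when the square components of $G_{nr}$ have only zero weights. The same components decide potential controllability.

**Theorem 6.** *Let $G$ have an $R$-saturating matching, and let $G_1,\dots,G_l$ be the components of $G_{nr}$ with equally many rows and columns.*

1. *$G$ is potentially controllable over $\mathbb F$ if and only if every $G_t$ has a unimodular realization over $\mathbb F$.*
2. *Suppose that $\mathbb F=\mathbb C$, or that $\mathbb F=\mathbb R$ and no $G_t$ has a zero weight. Then the values of $z(M)$ on nondegenerate realizations of $G$ are exactly the integers from $\sum\beta(G_t)$ to $\sum\delta(G_t)$.*

**Proof.** Deleting the redundant entries of $M$ changes no maximal minor and leaves a block diagonal matrix. So $M$ has full row rank exactly when all the blocks do, and $z(M)$ is then the sum of their values.

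Let $I$ be a nonempty set of rows in a component, and let $\Gamma(I)$ be its set of neighbors in $G_{nr}$. If $|\Gamma(I)|=|I|$, every $R$-saturating matching matches $I$ onto $\Gamma(I)$. Then $I\cup\Gamma(I)$ is the whole component, which is square. In all other cases $|\Gamma(I)|>|I|$. This has two consequences.

First, by Hall's theorem, deleting any row and any column of $G_t$ leaves a graph with a perfect matching. So no redundant edge has both ends in $G_t$. The block of $G_t$ is thus a submatrix of $M$, and it is nondegenerate if $M$ is.

Second, a generic nonsquare block $N$ has full row rank at every $\zeta\in\mathbb C$. The pairs $(\zeta,u)$, with $u$ a row vector of support $I$ taken up to scale, form a variety of dimension $|I|$. Each pair imposes $|\Gamma(I)|>|I|$ independent linear conditions $uN(\zeta)=0$ on the coefficients. So the exceptional blocks lie in a proper subvariety.

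Statement 1 follows, and so do the bounds in Statement 2. To attain a value between them, take the square blocks from Theorem 3. Their constant terms can be chosen in an open set, and all entries outside these blocks are free. A generic choice makes $M(0)$ nondegenerate and leaves the nonsquare blocks without zeros. $\square$

For the graph of $[sI-A\ \ B]$, each square component has the diagonal as its only heaviest matching. No cancellation is possible, which explains why the distinction does not arise for state space systems.

## 5 Special patterns

### 5.1 Two heaviest matchings

In the initial position, the weight of a permutation is $\delta(G)$ minus the slacks of its nontrivial cycles. So there are exactly two heaviest perfect matchings when there is exactly one tight cycle. This is the first case in which cancellation can occur, and shortest paths settle it.

**Theorem 7.** *Let $G$ be square with exactly two heaviest perfect matchings, and let $K$ be the tight cycle of the initial position. Let $r_i$ be the least slack of a closed walk in that position that meets both $i$ and $K$, with $r_i=\infty$ if there is none. Put*
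$$w(t)=\sum_{i:\ r_i\le t}d_{ii},$$
*and let $\tau$ be the least integer $t\ge0$ with $w(t)\le t$. Then $\beta(G)=\delta(G)-\tau$.*

**Proof.** We have $r_i=0$ exactly on $K$. If $w(0)=0$, no merge is ever possible and $\tau=0$.

Otherwise consider any play ending in a terminal position. Its first merge is along $K$. Cycles of singletons keep their slack, so from then on there is just one larger cluster $S$. Let $t$ be the total amount lowered so far, so that $b(S)=\sum_{i\in S}d_{ii}-t$.

For $i\notin S$, the least slack of a closed walk through $i$ and $S$ is $r_i-t$. Indeed, contracting a tight cycle does not change this quantity. It is always attained by a walk that leaves $S$ once, so lowering reduces it by $y_S$.

An index therefore joins $S$ only when $t=r_i$, and so $b(S)\le w(t)-t$ throughout. A lowering that starts from $t\le\tau$ ends at most at $w(t)\le w(\tau)\le\tau$. Hence $t\le\tau$ at all times.

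In the terminal position $b(S)=0$. Any $i\notin S$ with $r_i\le t$ lies on a tight cycle, so it has $d_{ii}=0$. Thus $w(t)=t$, which gives $t=\tau$. The total budget is $\delta(G)-\tau$. $\square$

**Example 8.** Start from a $2\times2$ block with all weights one. Add indices with diagonal weights $k_1\le\dots\le k_l$, all positive, each joined to index $1$ by two arcs of weight zero. The $j$-th new index has $r=1+k_j$. So a nondegenerate unimodular realization exists exactly when
$$k_j\le1+k_1+\dots+k_{j-1}\qquad\text{for all } j .$$
This holds over $\mathbb R$ too, since each merge involves two clusters. The degrees $1,2,4,8$ are possible, while $1,2,4,9$ leave at least nine zeros in any nondegenerate realization.

### 5.2 Entries of comparable degree

The next result has no nondegeneracy hypothesis.

**Theorem 9.** *Let $(d_{ij})$ be an $n\times n$ array of positive integers with $\max d_{ij}\le3\min d_{ij}$. There is a unimodular matrix over $\mathbb F[s]$ with $\deg M_{ij}=d_{ij}$ for all $i,j$ if and only if at least two permutations $\rho$ maximize $\sum_id_{i\rho(i)}$. The statement fails if $3$ is replaced by any larger constant.*

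**Proof.** **(Only if:)** A unique maximizer gives $\deg\det M=\delta(G)>0$.

**(If:)** Put $d=\min d_{ij}$. Merge along a tight cycle and fix an index $i$ on it. By (c), $c_i\ge d$ from then on. Continue to a terminal position, where the cluster of $i$ has budget zero. If a singleton $\{v\}$ remained, the slack (2) would be at most $-d+3d-2d=0$, contradicting terminality. So no singleton remains, $\beta(G)=0$, and Theorem 3 applies.

**(Optimality:)** For $d\ge1$, the array
$$\begin{bmatrix}d&d&d\\ d&d&d+1\\ d&d&3d+2\end{bmatrix}$$
has two maximizers. Expand a realization along the last column, with cofactors $C_1,C_2,C_3$ of degree at most $2d$. If $C_3\ne0$, the last term has larger degree than the others, and $\deg\det M\ge3d+2$.

If $C_3=0$, the first two rows of the first two columns are proportional, by a rational function of degree zero. Then $\deg C_1=\deg C_2$, so $\det M$ is zero or has degree at least $d+1$. No realization is unimodular, and $(3d+2)/d$ tends to $3$. $\square$

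## 6 Complexity

Generic controllability can be tested in polynomial time [2]. The choices in the game, on the other hand, cannot be replaced by a polynomial time rule unless P = NP.

**Theorem 10.** *For weights written in binary, deciding whether a square graph has a nondegenerate unimodular realization is NP-complete over $\mathbb C$ and NP-hard over $\mathbb R$.*

**Proof.** **(Membership over $\mathbb C$:)** A play with final budget zero is a certificate. It has fewer than $n$ merges, and consecutive lowerings can be combined.

The choice of $\pi$ does not affect which later merges and amounts $y_S$ are possible. Indeed, slacks of cycles do not depend on it, and two admissible choices differ by a constant along any tight cycle. So we may use the shortest path values from (a), which are at most $\delta(G)$ in modulus. The certificate then has polynomial size.

**(Hardness:)** We reduce from vertex cover [8]. Take a graph with vertices $1,\dots,\nu$, edges numbered $e=1,2,\dots$ (at least one), and an integer $1\le K<\nu$. Put $m=\nu-K$ and $W_e=3^{e-1}m$, so that
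$$W_e=m+2\sum_{e'<e}W_{e'}. \tag{5}$$
Build $G$ from the following pieces.

* For each vertex $v$, take indices $v,v'$ with $d_{vv}=d_{vv'}=1$ and $d_{v'v}=d_{v'v'}=0$.
* Add a main cycle $1\to2\to\dots\to\nu\to1$, with $m$ arcs of weight one and $K$ of weight zero.
* For each edge $e$ and each of its ends $v$, take an index $(e,v)$ of diagonal weight $W_e$. Join it to $v$ by two arcs of weight zero.

The potentials $p_i=d_{ii}$, $q_i=0$ satisfy (1), and the main cycle has slack $K$. By (2), the cycle through $(e,v)$ has slack $b(S)-c_v+W_e$, where $S$ is the cluster of $v$. So $(e,v)$ can be merged only when $c_v\ge W_e$.

Suppose that a play reaches total budget zero. Every $(e,v)$ must be merged in it. Until the main cycle is merged, all $c_v$ are zero, so that merge comes before these. At that moment the cluster of $v$ has been lowered by $y_v\in\{0,1\}$, with $\sum y_v=K$. From then on,
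$$c_v=m-1+y_v+(\text{total diagonal weight of the indices }(e,u)\text{ merged so far}). \tag{6}$$

Fix $e$, and consider the first $(e',v)$ with $e'\ge e$ to be merged. By (5) and (6), just before this merge
$$W_{e'}\le c_v\le W_e-1+y_v .$$
So $e'=e$ and $y_v=1$. Hence $\{v:y_v=1\}$ is a vertex cover of size $K$.

Conversely, given such a cover, merge each $v$ with $v'$, lower the clusters of the cover by one, and merge the main cycle. Continue to a terminal position. Suppose that some $(e,v)$ remains, with $e$ least. If both indices of $e$ remain, choose $v$ in the cover, and (6) gives $c_v\ge W_e$. If only one remains, (6) gives $c_v\ge2W_e-1\ge W_e$. Since $b(S)=0$, its cycle is tight in either case, a contradiction. So the total budget is zero.

In this play the main merge has $m$ odd budgets and arc weight $m$, and all other merges involve two clusters. Thus (4) holds, and the reduction is valid over both fields. $\square$

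Degenerate realizations can encode arbitrary systems of polynomial equations. We use the theorem of Kim, de Mesmay and Miltzow [9] that real representability of a rank three matroid, given by its list of bases, is complete for the existential theory of the reals, $\exists\mathbb R$.

**Theorem 11.** *Potential controllability over $\mathbb R$ is $\exists\mathbb R$-complete for square graphs with weights zero and one.*

**Proof.** The question is whether a unimodular realization $M$ exists. For membership, quantify over the coefficients of $M$ and of an inverse of degree less than $n$.

For hardness, take a rank three matroid. Removing loops and parallel elements does not affect representability, so we assume that it is simple. Use columns $y_1,y_2,y_3$ and a column $x_a$ for each element $a$. Take the following rows, all with weight zero:

* a row on $\{x_a,y_1,y_2,y_3\}$ for each element $a$;
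* a *test row* on $\{x_a,x_b,x_c\}$ for each dependent triple;
* a test row on $\{x_a,x_b,x_c,y_t\}$ for each basis and each $t\in\{1,2,3\}$.

Number the test rows $1,\dots,L-1$, and join test row $r$ to a new column $u_r$ with weight zero. Finally add three rows. The $t$-th has weight zero at $y_t$ and weight $rL^{t-1}$ at $u_r$ for each $r$. The graph is square.

In a realization, the constant rows express $x_a$ and $u_r$ as real linear forms $X_a$ and $U_r$ in $y_1,y_2,y_3$. After eliminating them, $\det M$ is a nonzero constant times the $3\times3$ determinant with rows
$$g_{t0}\,y_t+\sum_{r\ge1}g_{tr}(s)\,U_r,\qquad\deg g_{tr}=rL^{t-1}.$$
Expand it multilinearly. The products $g_{1r_1}g_{2r_2}g_{3r_3}$ have distinct degrees, so $M$ is unimodular exactly when all but the constant one have coefficient zero. The coefficients with a single nonzero $r_t$ are the coordinates of the $U_r$. Hence $M$ is unimodular if and only if every $U_r$ is zero.

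In that case, the test rows show that the $X_a$ are dependent on each dependent triple and span all linear forms on each basis. So they represent the matroid.

Conversely, given a representation, choose a generic basis $y_1,y_2,y_3$ of the ambient space. All the required linear relations then hold with nonzero coefficients, where simplicity is used for the dependent triples. This gives a unimodular realization in which the $g_{tr}$ are monomials.

It remains to reduce the weights. Replace an edge $(i,j)$ of weight $k\ge2$ by edges $(i,j'),(i',j'),(i',j)$ of weights $k-1,0,1$, through a new row $i'$ and a new column $j'$. Eliminating the constant pivot $M_{i'j'}$ restores an entry of degree $k$, and every monomial of that degree arises in this way. Repeating gives an equivalent instance of polynomial size with weights zero and one. $\square$

## 7 Conclusive remarks

For kernel representations, the existence of a controllable system with a given graph is a weaker property than generic controllability. Among nondegenerate systems, tuning removes at most $\delta-\beta$ uncontrollable modes from each square component of $G_{nr}$. This bound is attained over $\mathbb C$, and over $\mathbb R$ when the weights in these components are positive.

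We have not settled the real nondegenerate case with zero weights. The lower bound holds there, and it is attained whenever some optimal play satisfies (4). We do not know whether condition (4) can be dropped.
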